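# A randomized algorithm for updating rank-revealing ULV decompositions with a linear amortized number of rotations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rank-revealing ULV decomposition (RRULVD), introduced by G.W. Stewart, is cheaper to update than the singular value decomposition (SVD), but its accuracy usually rests on condition estimates and on a gap in the singular values. In this paper, we give a randomized updating algorithm that needs no gap and no bound on the condition number. It applies to any sequence of rank-one changes that is fixed in advance and starts from the zero matrix. After each change, with high probability, the decomposition reveals all singular values within a factor $1+\varepsilon$ at all ranks simultaneously. For fixed $\varepsilon$ and an $m\times n$ matrix of rank $r$, the expected amortized cost of an update is $O(r)$ plane rotations and $O((m+n)r)$ operations in exact arithmetic. The number of rotations is of optimal order in $r$. An error bound for rank-deficient scaled total least squares follows.

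## 1 Introduction

The scaled total least squares (STLS) problem of Rao [16], in the form of Paige and Strakoš [14], seeks the smallest correction of $C=[A\ \ \lambda b]$ that makes the system compatible. For $A\in\mathbb R^{m\times n}$ of rank $k$, Xu, Qiao and Wei [20] work with the solution

$$\begin{bmatrix}-\lambda x_{\rm STLS}\\ 1\end{bmatrix}=\frac{\Pi e_{n+1}}{\|\Pi e_{n+1}\|^2},\tag{1}$$

where $\Pi$ projects onto the orthogonal complement of the $k$ dominant right singular vectors of $C$. It is well defined when $\sigma_k(A)>\sigma_{k+1}(C)$. To avoid the SVD, they build an RRULVD of $A$ column by column with Stewart's method [17, 18], and then append $\lambda b$. Their error analysis assumes that the decomposition still reveals the rank after all these updates. Behind this assumption is the basic question about two-sided orthogonal decompositions: can a decomposition be nearly as informative as the SVD and yet as cheap to update as a QR factorization?

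To make the question precise, let $r=\operatorname{rank}(A)$ and write

$$A=PLQ^T,\qquad L=\begin{bmatrix}L_k&0\\ H_k&F_k\end{bmatrix},\tag{2}$$

where $P$ and $Q$ have $r$ orthonormal columns, $L$ is nonsingular lower triangular, and $L_k$ has order $k$. We call (2) *$\varepsilon$-revealing* if, for every $1\le k<r$ and all $i,j$,

$$\|F_k^{-1}H_k\|\le\varepsilon,\qquad \frac1{1+\varepsilon}\le\frac{\sigma_i(L_k)}{\sigma_i(A)},\ \frac{\sigma_j(F_k)}{\sigma_{k+j}(A)}\le1+\varepsilon .\tag{3}$$

Since $\sigma_k(L_k)\le|l_{kk}|\le\sigma_1(F_{k-1})$, the diagonal of $L$ then displays every nonzero singular value within a factor $1+\varepsilon$.

Earlier methods give up either the guarantee or the cost. Stewart's updates use $O(n)$ rotations and aim at one numerical rank, with an accuracy that depends on the condition estimator [7]. Yoon and Barlow [21] replace the estimator by a test that almost always preserves the structure; see [6] for recent work. The Jacobi-type method of Moonen, Van Dooren and Vandewalle [13] tracks slowly varying data. The signed URV decomposition of Zhou and van der Veen [22] has a guarantee for one prescribed threshold.

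Updating the SVD itself [1, 2] involves dense products of order $r$. Fast multipole methods reduce the cost for a square matrix to $O(n^2\log^2(1/\delta))$ or $O(n^2\log(1/\delta))$, where $\delta$ is the normwise error of one update [11, 8]. These errors add up and must stay below the smallest singular value. Using such methods for (3) therefore costs logarithms of the condition number and of the time between restarts.

We show that, for fixed $\varepsilon$, (3) can be maintained with $O(r)$ rotations and $O((m+n)r)$ operations per rank-one change (Theorem 4.4). The factors are explicit, and the guarantee does not weaken as updates accumulate. To our knowledge, no earlier method with this cost was proved to reveal all ranks within any factor independent of the dimension.

The result has the following restrictions. The cost is expected and amortized, (3) holds with high probability at each time, and the changes must not depend on the random numbers. The parameter $r$ is the exact rank. Arithmetic is exact, with square roots, logarithms, integer parts and Gaussian samples at unit cost. The constants are large, and we do not analyze rounding errors.

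Our starting point is the randomized URV decomposition of Demmel, Dumitriu and Holtz [5] with the power steps of Gopal and Martinsson [10]. Updating the QR factorization of a random sketch is also a known device; see, for example, [15]. A bounded number of power steps resolves most ranks, but not all. We treat the unresolved diagonal blocks recursively, and the main work is to keep these blocks both small and slowly changing.

Section 2 gives the STLS algorithm and reduces the updating problem to maintaining one basis. Section 3 describes the update, and Section 4 analyzes its accuracy and cost. The error in the STLS solution is bounded in Section 5. Throughout, $N=m+n$, $\|\cdot\|$ is the 2-norm, and $c$ denotes positive absolute constants.

## 2 Algorithm

Formula (1) needs only the dominant right singular subspace, which the leading columns of $Q$ approximate. This gives the following method.

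**Algorithm 1 (STLS by updating)**
*Input: $A$, $b$, $\lambda$, $k$, $\varepsilon$. Output: an approximation $\hat x$ of $x_{\rm STLS}$.*

1. Starting from the zero matrix with $n+1$ columns, enter the columns of $A$ one at a time and update (2).
2. Set the last column to $\lambda b$ and update (2).
3. Evaluate (1) with $I-Q_1Q_1^T$ in place of $\Pi$, where $Q_1$ holds the first $k$ columns of $Q$.
4. For another right-hand side or scale, return to step 2.

Each update is a rank-one change, so we now consider a general change $A'=A+uv^T$.

### 2.1 Reduction to one basis

Only $P$ has to be chosen, because $A^TP=QL^T$ is then a QR factorization. After a rotation of two adjacent columns of $P$, one rotation of $Q$ restores the triangular form in $O(N)$ operations. Signs of basis vectors are immaterial and will be ignored.

Let $G$ be a positive definite operator on a subspace $X\subset\mathbb R^m$ of dimension $s$. We write $G[S]$ for its compression to a subspace $S$. A *deletion* replaces $X$ by a hyperplane of $X$, and $G$ by its compression. An *insertion* is the reverse; it is specified by a unit vector $x\perp X$ and its image under the new $G$. Both are called *steps*, and the *load* of a step is the larger of the two dimensions. A sequence of steps starts from $X=\{0\}$, so its total load $\Lambda$ satisfies $s^2\le2\Lambda$. We shall maintain an ordered orthonormal basis of $X$ by adjacent rotations and by dropping or appending a last vector.

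Take $X=\operatorname{range}(A)$ and $G=AA^T$. Put $y=(A^T)^+v$ and $X_0=X\cap u^\perp\cap y^\perp$. At most two deletions, of vectors $x_1,x_2$, lead to $X_0$, and $A'^T=A^T$ on $X_0$.

If $v\notin\operatorname{range}(A^T)$, then $\operatorname{range}(A')$ is spanned by $X_0,x_1,x_2,u$. Otherwise $A'=(I+uy^T)A$, and $\operatorname{range}(A')$ is spanned by $X_0$ and the vectors $(I+uy^T)x_i$. So the Gram–Schmidt process gives at most three insertions that lead to $A'A'^T$. These steps depend only on the data. Finding them, and shortening or extending $Q$ and $L$, takes $O(N(r+1))$ operations.

### 2.2 Sharp subspaces

Write $G\approx_\eta B$ for $e^{-\eta}B\preceq G\preceq e^\eta B$. This relation passes to compressions, inverses and Schur complements. We call a subspace $S$ *$\eta$-sharp* if

$$G\approx_\eta B=B_1\oplus B_2\ \text{ on } S\oplus S^\perp,\qquad \lambda_{\min}(B_1)\ge\lambda_{\max}(B_2)$$

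for some $B$. The subspaces $\{0\}$ and $X$ count as sharp.

Suppose that the first $k$ columns of $P$ span an $\eta$-sharp subspace. Then $L_kL_k^T\approx_\eta B_1$ and $F_kF_k^T\approx_\eta B_2$, so the ratios in (3) lie in $[e^{-\eta},e^\eta]$. The condition number of $B^{-1/2}GB^{-1/2}$ is at most $e^{2\eta}$. Wielandt's inequality therefore gives

$$|x^TGy|\le\tanh\eta\,(x^TGx\cdot y^TGy)^{1/2}\qquad(x\in S,\ y\in S^\perp).$$

In terms of $L$, this says $\|H_k^Ty\|\le\sinh\eta\,\|F_k^Ty\|$ for all $y$. We have the following lemma.

**Lemma 2.1** *Let $\varepsilon\le1/2$. If every set of leading columns of $P$ spans an $(\varepsilon/2)$-sharp subspace, then (2) is $\varepsilon$-revealing.*

Next we show that sharpness survives recursion. Let $S\subset S'$ be $\eta$-sharp and $W=S'\cap S^\perp$. Let $G_1,G_2,G_3$ be the compressions of $G$ to $S$, $W$, $S'^\perp$, and let $G_W$ be the Schur complement of $G_1$ in $G[S']$. The definition gives

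$$G\approx_{2\eta}G[S']\oplus G_3,\qquad G[S']\approx_{2\eta}G_1\oplus G_2,\qquad G_W\approx_{2\eta}G_2,$$

$$\lambda_{\min}(G_i)\ge e^{-2\eta}\lambda_{\max}(G_{i+1})\qquad(i=1,2).$$

Let $B'$ witness that $V\subset W$ is $\eta'$-sharp for $G_W$, and put $\tau=\eta'+4\eta$. The three blocks of $e^\tau G_1\oplus B'\oplus e^{-\tau}G_3$ have their spectra in decreasing order, and this operator is $\approx_{\tau+4\eta}G$. This proves the next lemma.

**Lemma 2.2** *If $S\subset S'$ are $\eta$-sharp for $G$ and $V$ is $\eta'$-sharp for $G_W$, then $S\oplus V$ is $(\eta'+8\eta)$-sharp for $G$.*

Finally, we need a test for sharpness. For an integer $q$ and a subspace $E$, define

$$\varphi(E)=\|(G^{-q})[E]\|\ \|(G^{q})[E^\perp]\|.$$

Suppose that $\varphi(E)\le e^{2q\beta}$, where $1/q\le\beta\le1/40$. Scale $G$ so that both factors are at most $e^{q\beta}$. Put $S=GE$, so that $S^\perp=G^{-1}E^\perp$.

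By Chebyshev's sum inequality, the Rayleigh quotient of $G^{-q}$ does not increase when the vector is multiplied by a positive power of $G$. It is thus at most $e^{q\beta}$ on $S$ and on $G^{1/2}S$. Likewise, the quotient of $G^q$ is at most $e^{q\beta}$ on $S^\perp$ and on $G^{1/2}S^\perp$. Jensen's inequality gives $G[S]\succeq e^{-\beta}I$ and $G[S^\perp]\preceq e^\beta I$.

Let $x\in S$ and $y\in S^\perp$ be such that $\bar x=G^{1/2}x$ and $\bar y=G^{1/2}y$ are unit vectors. Since $x^Ty=0$,

$$|x^TGy|=|\bar x^T(I-G^{-1})\bar y|\le\|(G^{-1}-I)_+\bar x\|+\|(G-I)_+\bar y\|.$$

Bernoulli's inequality gives $(z-1)_+\le e^\beta-1+(2/q)e^\beta(ze^{-\beta})^{q/2}$ for $z>0$. Each of the two terms is therefore at most $4\beta$, and $G\approx_{9\beta}G[S]\oplus G[S^\perp]$. Taking $B=e^\beta G[S]\oplus e^{-\beta}G[S^\perp]$, we obtain the test.

**Lemma 2.3** *If $\varphi(E)\le e^{2q\beta}$ and $1/q\le\beta\le1/40$, then $GE$ is $10\beta$-sharp.*

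## 3 Computing the RRULVD

The basis is maintained by a tree of *nodes*. Each node receives a sequence of steps, uses its own independent random numbers, and outputs a basis of its space. The output of the root is $P$. A node at depth $d$ uses the parameters

$$\eta=2^{-d-5}\varepsilon,\quad h=\frac{\eta}{100},\quad\theta=c_0\eta^3,\quad K=\frac2{\theta^2},\quad q=\Big\lceil\frac{400\log K}{h}\Big\rceil,\quad Z=e^{qh},\quad\nu=NK .$$

Here $c_0$ is a sufficiently small absolute constant. Note that $Z\ge K^{400}$.

We describe one node. The eigenvalues of its operator $G$ are $\mu_1\ge\dots\ge\mu_s$. The *cut* $k$ is the position between the indices $k$ and $k+1$.

### 3.1 Sweeps and blocks

The node draws standard Gaussian vectors $\gamma_1,\gamma_2,\ldots\in\mathbb R^m$, each when first needed, and never redraws them. Extend $G$ by zero to $\mathbb R^m$ and put

$$\Gamma=[\gamma_1,\dots,\gamma_s],\qquad E_k=\operatorname{span}(G^q\gamma_1,\dots,G^q\gamma_k),\qquad S_k=GE_k,\qquad\varphi_k=\varphi(E_k).$$

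These subspaces depend only on the current $G$. This is why errors do not accumulate.

The node stores QR factorizations of $G^q\Gamma$ and $G^{q+1}\Gamma$. The second orthogonal factor is the *working basis* $w_1,\dots,w_s$, whose leading spans are almost surely the $S_k$. The node also stores the Cholesky factor $R$ of $G$ in this basis, and the matrices of $G^{\pm q}$ in the basis given by the first factorization.

A step changes $G$ and $G^{-1}$ by rank at most two. By telescoping, it changes all the powers above by rank $O(q)$. A rank-one change of a QR factorization takes two sweeps of adjacent rotations, each visiting every cut at most once [9, §12.5]. We perform the sweeps in the larger of the two spaces. Before the sweeps of an insertion, we append the new vector to the bases and $\gamma_s$ to $\Gamma$. After those of a deletion, the last basis vector is the one to be dropped. A step thus takes $O(q)$ sweeps and $q^{O(1)}Ns$ operations.

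The node relies on $S_k$ only for $k$ in a set $\mathcal A$ of *anchors*, which contains all integers outside $(0,s)$. Consecutive anchors $a<a'$ bound a *block* $(a,a']$. A block of size one outputs its working vector. A larger block is handed to a child node, with the space $\operatorname{span}(w_{a+1},\dots,w_{a'})$ and the Schur complement of Lemma 2.2. The Cholesky factor of this complement is the corresponding diagonal block of $R$. The output of the node is the concatenation of the outputs of its blocks.

Consider a block of size $\ell$. Splitting off its last index is one deletion for the child. To split off the first index, we delete $w_{a+1}$. The remaining operator differs from the required Schur complement by a term $zz^T$, so we delete the direction of $z$ and insert it again with the correct operator. We then move $w_{a+1}$ to the front by $\ell-1$ adjacent exchanges.

Both procedures can be reversed. Each costs $O(\ell)$ in child load and exchanges, and $O(N\ell)$ other operations. A child is created when a block grows to size two, and is discarded when it shrinks to size one.

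A rotation of the working basis at a cut $k\notin\mathcal A$ does not affect the children or the output. If $k\in\mathcal A$, we split off the indices $k$ and $k+1$, rotate these two output vectors, and return them to their blocks. The blocks of size at least two have total size at most $2|\mathcal A^c|$. So a sweep causes child load $O(|\mathcal A^c|)$.

To measure a change of anchors, let $\operatorname{dist}(\mathcal A,\mathcal A')$ be the number of pairs of indices that share a block for exactly one of the two sets. This is a metric. We pass from $\mathcal A$ to $\mathcal A'$ through $\mathcal A\cup\mathcal A'$. To divide a block of size $\ell$ into parts, the largest of size $\ell'$, we split off the other $\ell-\ell'$ indices and regroup them. This costs $O(\ell(\ell-\ell'))$ and separates at least $\ell(\ell-\ell')/2$ pairs. Merging is the reverse. Hence step $t$ outputs $O(qs)$ rotations from sweeps, and causes child load and exchanges

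$$O\big(q\,|\mathcal A_{t-1}^c|+\operatorname{dist}(\mathcal A_{t-1},\mathcal A_t)\big).\tag{4}$$

The steps sent to a child never depend on the random numbers of that child or of its descendants.

### 3.2 Locating the eigenvalues

To choose the anchors, we need estimates of the $\mu_j$ that are independent of $\Gamma$. First let $W$ be a positive definite matrix of fixed order $p\le4\nu$, subject to symmetric rank-one changes that keep it positive definite. We estimate all its eigenvalues within an absolute constant factor $c_1\ge2$.

Suppose that $p$ is at most a large constant times $\log\nu$. From the characteristic polynomial of $W^p$ we get, in $O(p^4)$ operations, the elementary symmetric functions $\pi_j$ of its eigenvalues. The number $\pi_j$ lies between its largest term and $2^p$ times that term. So $(\pi_j/\pi_{j-1})^{1/p}$ is within a factor 2 of $\lambda_j(W)$.

For larger $p$, draw a Haar orthogonal matrix $\Omega$. Let $M=\Omega^TW^2\Omega$, with leading principal submatrices $M_a$. Divide the indices into at most 256 intervals of length at most $\ell=\lceil p/256\rceil$. Extend each interval by $\ell$ indices on both sides, as far as possible, to $(a,a']$. We treat the Schur complement $W'$ of $M_a$ in $M_{a'}$ recursively. Its order is at most $p/64$.

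Let $j$ lie in the original interval. By the minimax principle,

$$\lambda_j(M)\ge\lambda_j(M_{a'})\ge\lambda_j(M)\,\sigma_j(\Omega')^2,$$

where $\Omega'$ is a $j\times a'$ corner of a Haar matrix. If $a'=p$, then $\sigma_j(\Omega')=1$. Otherwise $a'-j\ge p/256$. The first $j$ rows of a Haar matrix have the form $(YY^T)^{-1/2}Y$ with $Y$ Gaussian. The singular values of a $j\times a'$ Gaussian matrix lie within $\sqrt j+\tau$ of $\sqrt{a'}$, except with probability $2e^{-\tau^2/2}$ [4]. Applying this to $Y$ and to its first $a'$ columns gives $\sigma_j(\Omega')\ge c$, except with probability $4e^{-cp}$.

The matrix $W'^{-1}$ is a trailing block of $M_{a'}^{-1}$, whose distribution is orthogonally invariant, so the same argument applies to it. Thus $\lambda_{j-a}(W')$ is within an absolute factor $c_1$ of $\lambda_j(W)^2$. If the recursive estimate of $\lambda_{j-a}(W')$ is correct within $c_1$, its square root is within $c_1$ of $\lambda_j(W)$. By a union bound, all estimates at a given time are correct except with probability $\nu^{-30}$.

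A change of $W$ changes $M$ by a positive and a negative rank-one term, which we apply in this order. By the Sherman–Morrison formula, each gives a rank-one change of $M_{a'}^{-1}$ and of $W'$. The cost of a change therefore satisfies $T(p)\le cp^2+512\,T(p/64)$, and

$$T(p)=O(p^2+p^{3/2}\log^4\nu)=O(p\nu).$$

Initialization costs $O(p^2\nu)$.

We apply this to $W=(G\oplus I_{p-s})^\alpha$ with $\alpha=\lceil8h^{-1}\log c_1\rceil$, restarting with $p=2s$ whenever $s\notin[p/4,p]$. A step amounts to $O(\alpha)$ symmetric rank-one changes, of which the positive ones are applied first. If $\mu'_j$ are the eigenvalues of $G\oplus I_{p-s}$, then

$$\log\mu_j=\max(\log\mu_j',0)+\min(\log\mu'_{j+p-s},0).$$

So we obtain estimates $\hat\mu_j$ with $|\log(\hat\mu_j/\mu_j)|\le h/4$, at an amortized cost of $h^{-O(1)}\nu$ per unit of load.

For every integer $i$ we keep a counter $z_i$, initially zero. At each step it moves by one unit toward

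$$\hat z_i=\#\{j:\log\hat\mu_j\ge(i-\tfrac12)h\},$$

unless it already equals $\hat z_i$. The sequence $z_i$ is always nonincreasing from $s$ to $0$, so it is stored by its jumps. We call $B_i=(z_{i+1},z_i]$ a *bucket*, and $z_{i+1},z_i$ its *ends*.

Let $n(\tau)=\#\{j:\log\mu_j\ge\tau h\}$. Correct estimates put $\hat z_i$ in the interval $[n(i-\frac14),n(i-\frac34)]$. By interlacing, the endpoints of this interval move by at most one per step. While the estimates are correct, a counter inside the interval therefore stays inside. A counter outside moves in one direction until it enters, which takes fewer than $\nu$ steps. A union bound over the last $\nu$ steps gives the following lemma.

**Lemma 3.1** *The buckets are independent of $\Gamma$, and every end moves by at most one per step. At each step, except with probability $\nu^{-29}$,*

$$|\log\mu_j-ih|\le h\quad\text{for all } i\text{ and all } j\in B_i.\tag{5}$$

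### 3.3 Planning the anchors

A bounded number of power steps cannot be trusted near the end of a large bucket. Give both ends of $B_i$ the *radius* $\rho_i=\theta|B_i|$, and define

$$\operatorname{slack}(k)=\min\{|k-z|+1-\rho_i:\ i\in\mathbb Z,\ z\text{ an end of }B_i\}.$$

A cut is *safe* if its slack is nonnegative. It is *weakly safe* if this holds with $\theta^2|B_i|$ in place of $\rho_i$. In one step, a radius changes by at most $2\theta$, and the slack by at most 2.

Using all safe cuts as anchors would be too expensive, since one cut between two large blocks could appear and disappear at every step. We construct a steadier set, using only the fact that the ends move by at most one.

*Trackers.* We first find a safe cut near a fixed integer $g$. If $g$ is safe, take $y=g$ and $\rho=0$. Otherwise, among the ends whose distance from $g$ is at most ten times their radius, choose one with the largest radius $\rho$. Then $\rho>1$. Let $y$ lie inside its bucket, at distance $\lceil3\rho\rceil$ from this end.

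Then $|y-g|\le14\rho$, and every end is at least $3\rho$ from $y$. An end of radius $\rho'>2\rho$ is more than $10\rho'-14\rho>3\rho'$ from $y$. Hence $\operatorname{slack}(y)\ge\rho$.

The *tracker* of $g$ stays at $y$ for $1+\lfloor\rho/2\rfloor$ steps, and then repeats the choice. It is always safe. A stay lasts at least $\rho/2$ steps and accounts for a movement of at most $28\rho$. So in $\tau$ steps the tracker moves a total distance $O(\tau+\rho_{\max})$, where $\rho_{\max}$ is the largest radius chosen.

*Windows.* A window has a center $x$, a radius $\rho>1$ and a *core* $[x-\rho,x+\rho]$. It lives for $1+\lfloor\rho\rfloor$ steps, and consists of the indices between the trackers of $x\pm\lceil30\rho\rceil$. At each step, as long as some unsafe cut $x\in(0,s)$ lies in no live core, we open a window centered at $x$. Its radius $\rho$ is the largest radius of an end whose distance from $x$ is at most 60 times its radius. That end *owns* the window.

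An end whose radius at the opening is $\rho'>\rho$ stays more than $28\rho'$ from $x\pm\lceil30\rho\rceil$ during the life of the window, while its radius stays below $2\rho'$. The two trackers never choose it. All other radii stay below $2\rho$. Thus the edges of the window remain at distances between $2\rho$ and $59\rho$ from $x$, and they move $O(\rho)$ in total.

Consider an end of current radius $\rho^*$. The live windows that it owns have radii in $[\rho^*/2,2\rho^*]$ and centers within $122\rho^*$ of it. These centers are more than $\rho^*/2$ apart, because no window is opened in a live core. So the end owns $O(1)$ live windows, and

$$\sum_{\text{live windows}}\rho=O(\theta s),\qquad\sum_{\text{all windows}}\rho^2=O(\theta\Lambda).\tag{6}$$

For the second bound, we sum the first over time to account for expired windows, and use $s^2\le2\Lambda$ for the live ones.

*Colors.* We resolve overlaps by priority, much as in the ball-carving partitions of [3]. Order the windows by radius, breaking ties by age. Color each index by the highest window containing it, if there is one. The set $\mathcal P$ of *planned anchors* consists of all integers except the cuts $k\in(0,s)$ for which $k$ and $k+1$ carry the same color.

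A planned anchor in $(0,s)$ is an edge of a window or lies in no core. In either case it is safe. By (6), $|\mathcal P^c|=O(\theta s)$.

A change of a window of radius $\rho$ affects only its own color and lower colors, whose runs have length $O(\rho)$. Opening or closing it therefore changes the status of $O(\rho^2)$ pairs.

Moving an edge by one recolors at most one index $j$. Its outer neighbor cannot have the color of the window, and its inner neighbor cannot have a lower color. So only $O(\rho)$ pairs change status, all of them containing $j$. The change of $s$ affects at most $|\mathcal P_{t-1}^c|+|\mathcal P_t^c|$ further pairs. Together with (6), this gives the following lemma.

**Lemma 3.2** *Every planned anchor in $(0,s)$ is safe. Moreover, $|\mathcal P_t^c|=O(\theta s)$ at every step, and $\sum_t\operatorname{dist}(\mathcal P_{t-1},\mathcal P_t)=O(\theta\Lambda)$.*

A direct implementation of this construction takes $O(s^2)$ operations per step.

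### 3.4 The update

A safe cut may still fail by chance, so we test it. Its *margin* $\kappa$ is one plus its distance to the nearest end. The number $\varphi_k$ is the product of the norms of a leading block of the stored $G^{-q}$ and a trailing block of the stored $G^q$.

In each block, keep only the $\omega=\lceil K^4\nu^{1/4}\log\nu\rceil$ indices nearest to the cut. Underestimate each remaining norm within a factor 2, using the trace of a power. Call the product $\tilde\varphi_k$. It satisfies $\tilde\varphi_k\le\varphi_k$ and costs $O(\omega^3\log\omega)\le K^{O(1)}\nu$ operations.

A cut $k\in(0,s)$ is *accepted* if it is weakly safe and either $\kappa\ge\log\nu$ or $\tilde\varphi_k\le Z^{14}$. The cut $s$ is always accepted. Let $g+\delta(g)$ be the first accepted cut at or after $g$.

**Algorithm 2 (One step of a node)**
*Input: an insertion or a deletion. Output: the rotations of the node's basis.*

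1. For an insertion, append the new vector as a block of size one.
2. Perform the sweeps of Section 3.1, passing the resulting steps to the children.
3. Update the eigenvalue estimates, the buckets, the windows and $\mathcal P$.
4. Form the new $\mathcal A$ by moving every $g\in\mathcal P\cap(0,s)$ to $g+\delta(g)$.
5. Split and merge the blocks to match the new $\mathcal A$.
6. For a deletion, drop the last vector.

## 4 Accuracy and Cost Analysis

We fix a node and a step, and condition on the random numbers of its ancestors and of its eigenvalue estimates. In Sections 4.1–4.3 we assume (5). In an eigenbasis, $G=D=\operatorname{diag}(\mu_j)$, and $\Gamma$ is a standard Gaussian matrix of order $s$.

### 4.1 One cut

Let $k\in(0,s)$ be weakly safe, with margin $\kappa$. Let $d_j$ be one plus the distance from $k$ to the $j$th distinct end at or after $k$. Weak safety gives $d_1\le K\kappa$ and $d_{j+1}\le(1+\theta^{-2})d_j$, so $d_j\le K^j\kappa$.

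If exactly $j$ of these ends are smaller than $k+x$, then $x<K^{j+1}\kappa$, and (5) gives $\mu_{k+x}\le e^{(3-j)h}\mu_{k+1}$. The same argument applies on the left. Hence, for $x\ge1$,

$$\Big(\frac{\mu_{k+x}}{\mu_{k+1}}\Big)^q,\ \Big(\frac{\mu_k}{\mu_{k+1-x}}\Big)^q\le f(x):=\min\Big\{1,\Big(\frac{K^4\kappa}x\Big)^{400}\Big\},\qquad\sum_{x\ge1}f(x)^{1/4}\le2K^4\kappa.\tag{7}$$

The definition of the margin also gives

$$\mu_{k+\kappa-1}\ge e^{-2h}\mu_k,\qquad\mu_{k-\kappa+2}\le e^{2h}\mu_{k+1}.\tag{8}$$

Scale so that $\mu_k=1$, and put $k'=k+\kappa-1$. Split the first $k$ columns of $\Gamma$ after row $k'$ into $\Gamma_1$ and $\Gamma_2$, and split $D=D_1\oplus D_2$ accordingly. A vector in the span of these columns satisfies $\xi_2=\Gamma_2\Gamma_1^+\xi_1$. Therefore

$$\|(G^{-q})[E_k]\|\le\mu_{k'}^{-q}+\|D_2^{q/2}\Gamma_2\Gamma_1^+D_1^{-q}\|^2.\tag{9}$$

We use the norm $\|M\|_{(\kappa)}=\|M\|+\|M\|_F/\sqrt\kappa$. By (7) and (8),

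$$\mu_{k'}^{-q}\le Z^2,\qquad\|D_2^{q/2}\|_{(\kappa)}\le3K^2,\qquad\|D_1^{-q}\|_{(\kappa)}\le3Z^2 .$$

Three estimates control the random factors in (9).

First, for a Gaussian matrix $Y$ and fixed $U,V$, we have [12, Proposition 10.1]

$$\mathbb E\|UYV\|\le\|U\|\|V\|_F+\|U\|_F\|V\|,\qquad\mathbb E\|UYV\|_F\le\|U\|_F\|V\|_F.$$

The map $Y\mapsto\|UYV\|_{(\kappa)}$ has Lipschitz constant at most $2\|U\|\|V\|$. Gaussian concentration gives

$$\big(\mathbb E\|UYV\|_{(\kappa)}^\kappa\big)^{1/\kappa}\le c\sqrt\kappa\,\|U\|_{(\kappa)}\|V\|_{(\kappa)}.\tag{10}$$

Second, (10) holds for a Haar matrix $\Omega$ of order $k'$ with $\sqrt{\kappa/k'}$ in place of $\sqrt\kappa$. This is a standard comparison [19]. The polar factors of a square Gaussian matrix $Y=\Omega(Y^TY)^{1/2}$ are independent, and $\mathbb E(Y^TY)^{1/2}=\tau I$ with $\tau\ge c\sqrt{k'}$. So Jensen's inequality applies.

Third, the bound of Chen and Dongarra [12, Proposition A.3] gives

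$$\Pr\{\|\Gamma_1^+\|>eu\sqrt{k'}/\kappa\}\le u^{-\kappa}\qquad(u\ge1).$$

For one column, this is the usual $\chi^2$ bound. Apply it after removing $j-1$ columns, and use interlacing. For $u\ge2$ we get $\sigma_j(\Gamma_1^+)\le eu\sqrt{k'}/(\kappa+j-1)$ for all $j$, except with probability $2u^{-\kappa}$. In that case $\|\Gamma_1^+\|_{(\kappa)}\le cu\sqrt{k'}/\kappa$.

The matrices $\Gamma_1^+$ and $\Gamma_1^+\Omega$ have the same distribution. We combine the third estimate with Markov's inequality for the second and the first. The factors $\sqrt{k'}/\kappa$, $\sqrt{\kappa/k'}$ and $\sqrt\kappa$ cancel. So the last norm in (9) is at most $cu^3K^2Z^2$, except with probability $4u^{-\kappa}$.

With $u=Z^{1/4}$, this yields $\|(G^{-q})[E_k]\|\le2Z^6\mu_k^{-q}$. Since $E_k^\perp$ is the image of a uniformly distributed subspace under $G^{-q}$, the same argument for $G^{-1}$ yields $\|(G^q)[E_k^\perp]\|\le2Z^6\mu_{k+1}^q$. Thus we have the following lemma.

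**Lemma 4.1** *If (7) and (8) hold, in particular if $k$ is weakly safe and (5) holds, then $\Pr\{\varphi_k>Z^{13}\}\le K^{-80\kappa}$.*

### 4.2 Accepted cuts

Lemma 4.1 covers all accepted cuts with $\kappa\ge\log\nu$, except with probability $\nu^{-79}$.

For the others, write the span of the first $j$ columns of $\Gamma$ as the graph $\{(x;Y_jx):x\in\mathbb R^j\}$. Every entry of $Y_j$ is a standard Cauchy variable. So $\|Y_j\|\le\nu^{31}$ for all $j$, except with probability $\nu^{-27}$. Then (9), with the split made after row $j$, gives $\|(G^{-q})[E_j]\|\le2\nu^{62}\mu_j^{-q}$ for all $j$.

Let $k$ be weakly safe with $\kappa<\log\nu$. Since $f(\omega)\le\nu^{-100}$, the part of the leading block discarded by the test has norm at most $2\nu^{-38}\mu_k^{-q}$. The whole block has norm at least $\mu_k^{-q}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so truncation loses at most a factor 2.

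The trailing block is treated in the same way. Hence $\varphi_k\le16\tilde\varphi_k$, and every accepted cut in $(0,s)$ has $\varphi_k\le Z^{20}$. Lemma 2.3 with $\beta=10h$, together with Lemma 3.1, gives the next result.

**Lemma 4.2** *For a fixed sequence of steps, after each step, all $S_k$ with $k\in\mathcal A\cap[0,s]$ are $\eta$-sharp except with probability $\nu^{-20}$.*

### 4.3 Runs of rejected cuts

Let $g\in(0,s)$ be safe. We show that

$$\Pr\{\delta(g)\ge\ell\}\le\theta\ell^{-2}\qquad(\ell\ge1).\tag{11}$$

A weakly safe cut with $\varphi_k\le Z^{14}$ is accepted. For $\ell\le K^{32}$, (11) therefore follows from Lemma 4.1 at $k=g$. Now let $\ell>K^{32}$. We may assume $g+\ell\le s$, and it suffices to prove the bound $\ell^{-3}$.

Suppose that a bucket $B$ prevents a cut in $[g,g+\ell)$ from being weakly safe. Since $g$ is safe, $\theta|B|\le\ell+\theta^2|B|$. So $|B|\le2\ell/\theta$, and $B$ has an end within $\ell$ of this range. Such buckets have total size at most $7\ell/\theta$, and each excludes at most $4\theta^2|B|$ cuts. Hence at least $\ell/2$ cuts in the range are weakly safe.

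If one of them has margin at least $\ell^{1/8}$, Lemma 4.1 gives the bound. Otherwise put $\ell'=\lceil\sqrt\ell\,\rceil$. Select at least $\sqrt\ell/8$ of these cuts so that the index sets $J_k=(k-\ell',k+\ell']\cap[1,s]$ are disjoint. We show that the selected cuts behave almost independently.

For a selected $k$, split $D=D_1\oplus D_2$ after index $k$. Number the rows of $Y_k$ by $k+1,\dots,s$ and its columns by $1,\dots,k$. Obtain $Y_k'$ by zeroing each entry whose row or column is outside $J_k$. By (7), for $\alpha\in\{q/2,q\}$,

$$\|D_2^\alpha(Y_k-Y_k')D_1^{-\alpha}\|\le\Delta_k:=\sum_{\max(x,x')>\ell'}|(Y_k)_{k+x,\,k+1-x'}|\sqrt{f(x)f(x')}.$$

A standard Cauchy variable $\zeta$ has $\mathbb E|\zeta|^{1/2}=\sqrt2$, and $K^4\kappa\le\ell^{1/4}$. Therefore

$$\mathbb E\Delta_k^{1/2}\le2\sqrt2\sum_{x\ge1}f(x)^{1/4}\sum_{x>\ell'}f(x)^{1/4}\le\ell^{-24}.$$

So $\Delta_k\le1/2$ for all selected $k$, except with probability $2\ell^{-23}$.

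We have

$$\varphi_k=\max_x\frac{\|D^{q/2}(x;Y_kx)\|^2}{\|D^{q}(x;Y_kx)\|^2}\ \max_y\frac{\|D^{-q/2}(-Y_k^Ty;y)\|^2}{\|D^{-q}(-Y_k^Ty;y)\|^2}.$$

If $\Delta_k\le1/2$, replacing $Y_k$ by $Y_k'$ changes each of the four norms by a factor of at most $3/2$. Thus $\varphi_k\le26\varphi_k'$, where $\varphi'_k$ is the same expression for $Y_k'$.

The graph of $Y_k'$ is the direct sum of the coordinates before $J_k$ and a subspace $V_k\subset\mathbb R^{J_k}$. The coordinates outside $J_k$ contribute at most $\mu_k^{-q}$ and $\mu_{k+1}^q$ to the two maxima, while those in $J_k$ contribute at least these values. So $\varphi'_k$ is the quantity $\varphi(D^qV_k)$ for the restriction of $D$ to $J_k$.

To obtain $V_k$, take the vectors in the span of the first $k$ columns of $\Gamma$ that vanish before $J_k$, and project them onto $\mathbb R^{J_k}$. Rotating the rows of $\Gamma$ in one set $J_k$ therefore rotates $V_k$ and leaves the other selected subspaces unchanged. Consequently the $V_k$ are independent and uniformly distributed.

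Conditions (7) and (8) hold for each restriction, since $\kappa\le\ell'$. By Lemma 4.1, the independent events $\varphi_k'\le Z^{13}$ each have probability at least $1/2$. Hence

$$\Pr\{\delta(g)\ge\ell\}\le2^{-\sqrt\ell/8}+2\ell^{-23}\le\ell^{-3}.$$

This proves (11), and summing over $\ell$ gives the following lemma.

**Lemma 4.3** *If (5) holds and $g\in(0,s)$ is safe, then $\mathbb E\,\delta(g)\le2\theta$.*

### 4.4 The whole tree

Let $\ell_g^-$ and $\ell_g^+$ be the sizes of the planned blocks to the left and to the right of $g\in\mathcal P\cap(0,s)$. Consider a pair $i<j$. If it is separated by $\mathcal P$ but not by $\mathcal A$, then $i$ lies in the planned block to the left of some $g$, and $g<j\le g+\delta(g)$. If it is separated by $\mathcal A$ but not by $\mathcal P$, then both indices lie in the planned block to the right of some $g$, and $i\le g+\delta(g)$. Thus

$$\operatorname{dist}(\mathcal P,\mathcal A)\le\sum_g\delta(g)(\ell_g^-+\ell_g^+),\qquad|\mathcal A^c|\le|\mathcal P^c|+\sum_g\delta(g).$$

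The set $\mathcal P$ is independent of $\Gamma$. When (5) holds we use Lemma 4.3, and otherwise we use $\delta(g)\le\nu$ and Lemma 3.1. With Lemma 3.2, both quantities have expectation $O(\theta s)$.

By (4), Lemma 3.2 and the triangle inequality, a node with load $\Lambda$ passes an expected load $O(q\theta\Lambda)$ to its children. Since $q=O(\eta^{-1}\log(1/\theta))$ and $\theta=c_0\eta^3$, this is at most $\eta\Lambda$ when $c_0$ is small. Likewise, after each step the expected total dimension of the children is at most $\eta s$.

Let $\Lambda_0$ be the load of the root. The expected load at depth $d$ is then at most $2^{-d^2/2}\Lambda_0$. In particular, the recursion ends almost surely. One unit of load at depth $d$ costs $O(2^d(d+1)\varepsilon^{-1}\log(1/\varepsilon))$ rotations and $(2^d/\varepsilon)^{O(1)}N$ operations, including the work on $P$, $L$ and $Q$. Both sums over $d$ converge. By Section 2.1, an update that results in rank $r$ adds at most $5(r+1)$ to $\Lambda_0$.

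After a given update, the expected number of nodes is at most $N$. Conditionally on its ancestors, each node satisfies the conclusion of Lemma 4.2 at its latest step, except with probability $N^{-20}$. If all nodes do, Lemma 2.2 shows that every leading span of $P$ is sharp with parameter at most $\sum_d8\cdot2^{-d-5}\varepsilon=\varepsilon/2$. Lemma 2.1 now gives our main result.

**Theorem 4.4** *Let $0<\varepsilon\le1/2$. Let $A_0=0$ and $A_t=A_{t-1}+u_tv_t^T\in\mathbb R^{m\times n}$ be a sequence fixed in advance and presented one change at a time, and let $r_t=\operatorname{rank}(A_t)$. In exact arithmetic, the algorithm almost surely maintains explicit decompositions $A_t=PLQ^T$ of the form (2). An update changes $P$ and $Q$ by adjacent plane rotations, by dropping at most two last columns, and by appending at most three. Moreover:*

1. *For every $t$, the decomposition of $A_t$ is $\varepsilon$-revealing with probability at least $1-(m+n)^{-10}$.*
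2. *For every $T$, the expected numbers of rotations and of operations in the first $T$ updates are, respectively,*

$$O\Big(\frac1\varepsilon\log\frac1\varepsilon\ \sum_{t\le T}(r_t+1)\Big)\qquad\text{and}\qquad\varepsilon^{-O(1)}(m+n)\sum_{t\le T}(r_t+1).$$

With zero padding, the theorem covers appending and removing rows and columns.

The order $r$ cannot be improved by any method that changes $P$ by plane rotations and by replacing a bounded number of columns. Take $A=[I_r\ \ 0]$, and set its last column to $8r$ times a standard Gaussian vector. With probability at least $3/4$, every old column $p$ of $P$ then has $\|A'^Tp\|>2$. But $\sigma_2(A')=1$, so (3) with $k=1$ requires

$$\|A'^Tp\|\le(1+\varepsilon)\sqrt{1+\varepsilon^2}<2$$

for every new column $p$ except the first. At most one old column survives, and $r/2-O(1)$ rotations are needed. Alternately entering and removing independent columns of this kind gives an $\Omega(r)$ bound for the expected amortized count.

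## 5 Perturbation Analysis

It remains to bound the error of Algorithm 1. Let $C=PLQ^T$ be $\varepsilon$-revealing, and let $1\le k<\operatorname{rank}(C)$. Split $Q=[Q_1\ Q_2]$ after column $k$. Let $V_1$ and $\Sigma_1$ hold the $k$ dominant right singular vectors and singular values of $C$, and put $\hat\Pi=I-Q_1Q_1^T$. Since $\operatorname{range}(V_1)\subset\operatorname{range}(Q)$, we have $\|\Pi-\hat\Pi\|=\|V_1^TQ_2\|$.

We follow the argument of Fierro and Bunch [7]. The identity $C^TCQ_2=Q_1H_k^TF_k+Q_2F_k^TF_k$ gives

$$\Sigma_1^2(V_1^TQ_2)-(V_1^TQ_2)F_k^TF_k=V_1^TQ_1H_k^TF_k .$$

By (3), $\|H_k\|\le\varepsilon\|F_k\|$ and $\|F_k\|\le\gamma\sigma_k(C)$, where $\gamma=(1+\varepsilon)\sigma_{k+1}(C)/\sigma_k(C)$. If $\gamma<1$, then

$$\|\Pi-\hat\Pi\|\le\tau:=\frac{\varepsilon\gamma^2}{1-\gamma^2}.$$

Put $\chi=(1+\lambda^2\|x_{\rm STLS}\|^2)^{1/2}$. By (1), $y=\Pi e_{n+1}$ has norm $1/\chi$, so $\hat y=\hat\Pi e_{n+1}$ has norm at least $1/\chi-\tau$. Finally,

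$$\lambda\|x_{\rm STLS}-\hat x\|=\Big\|\frac y{\|y\|^2}-\frac{\hat y}{\|\hat y\|^2}\Big\|=\frac{\|y-\hat y\|}{\|y\|\,\|\hat y\|}.$$

Combining this with Theorem 4.4, we arrive at the following bound.

**Theorem 5.1** *Let $1\le k<\operatorname{rank}(C)$ and $\sigma_k(A)>\sigma_{k+1}(C)$, and suppose that $\gamma<1$ and $\tau\chi<1$. For data fixed in advance and in exact arithmetic, with probability at least $1-(m+n)^{-10}$, Algorithm 1 returns $\hat x$ such that*

$$\|x_{\rm STLS}-\hat x\|\le\frac{\tau\chi^2}{\lambda(1-\tau\chi)},$$

*where $x_{\rm STLS}$ is defined by (1).*

This bound tends to zero with $\varepsilon$, and it makes no assumption about the computed blocks $H_k$ and $F_k$. For fixed $\varepsilon$ and $A$ of rank $k$, Algorithm 1 handles $j$ right-hand sides or scales in $O((m+n)k(n+j))$ expected operations.

We do not know whether the linear number of rotations in Theorem 4.4 can be attained deterministically, or in the worst case for each update.
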